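\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\begin{document}
\title[SREE: square-root estimating equations]
{SREE: square-root estimating equations for adaptive linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper introduces SREE, Square-Root Estimating Equations, for inference in linear regression when each covariate may depend arbitrarily on earlier responses. Least squares is consistent for such data under the eigenvalue condition of Lai and Wei, but it need not be asymptotically normal, and the known corrections place further conditions on the design. For bounded covariates in $\R^d$, we show that SREE is consistent and asymptotically normal as soon as the smallest eigenvalue of the Gram matrix grows faster than $\log n$. The price is a variance inflation of $\frac d4\log n$. We prove that no non-randomized system of $d$ linear estimating equations with stable, predictable weights pays less in the worst case, including the constant $\frac14$. With $3d$ equations, the optimal inflation drops to order $\log n$, free of the dimension. This gives confidence ellipsoids of optimal order whose coverage is exact under Gaussian noise.
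\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper introduces SREE, Square-Root Estimating Equations, for inference on $\theta^*\in\R^d$ in the adaptive linear model
\begin{equation}\label{model}
y_t=x_t^\top\theta^*+\varepsilon_t,\qquad t=1,\dots,n.
\end{equation}
The errors $\varepsilon_t$ are martingale differences with conditional variance $\sigma^2$. The covariate $x_t$ is chosen after $y_1,\dots,y_{t-1}$ have been seen, by a mechanism that the statistician does not know.

Data of this kind come from bandit algorithms, active learning and closed-loop control. The usual estimator is least squares,
$$
\hat\theta_{\rm LS}=S_n^{-1}\sum_{t=1}^n x_ty_t,\qquad S_n=\sum_{t=1}^n x_tx_t^\top .
$$
Lai and Wei \cite{LW82} proved that it is consistent under the condition
\begin{equation}\label{LW}
\lmin(S_n)\to\infty,\qquad \log\lmax(S_n)=o(\lmin(S_n)).
\end{equation}
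For asymptotic normality they also needed $S_n$ to be asymptotically nonrandom. This requirement fails already for simple bandit algorithms, and the classical confidence regions then have the wrong coverage \cite{DMST18,KDLMW}.

A line of work \cite{DMST18,KDLMW,YKZ23} restores normality by weighting the data. Take weights $w_t$ that are fixed before $y_t$ is observed, and solve the estimating equation $\sum_t w_t(y_t-x_t^\top\hat\theta)=0$. With
\begin{equation}\label{MB}
M_t=\sum_{i\le t}w_ix_i^\top,\qquad B_t=\sum_{i\le t}w_iw_i^\top,
\end{equation}
one has $M_n(\hat\theta-\theta^*)=\sum_tw_t\varepsilon_t$. The right side is close to Gaussian if $B_n$ equals a nonrandom matrix $KI$ and no weight dominates. This says something about $\theta^*$ only if $M_n$ is large. The central requirement is therefore
\begin{equation}\label{W}
B_n\preceq KI,\qquad M_n^\top M_n\succeq S_n ,
\end{equation}
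with $K$ fixed in advance. We call $K$ the \emph{inflation}. It is the factor by which the variance exceeds that of a fixed design, for which $w_t=S_n^{-1/2}x_t$ gives $K=1$.

Weights with nearly logarithmic inflation are known for $d=1$, for multi-armed bandits, and for designs with forced exploration. For general designs with $d\ge2$, two questions have, to our knowledge, remained open. (i) Does an eigenvalue condition like (\ref{LW}) suffice for weights that make $\hat\theta$ both consistent and asymptotically normal? (ii) What is the smallest possible inflation? We answer both by treating $M_t$ itself as a square root of $S_t$:
\begin{equation}\label{sree}
\begin{aligned}
&a_t=M_{t-1}^{-\top}x_t,\qquad w_t=\frac{a_t}{1+\sqrt{1+\|a_t\|^2}},\\
&M_t=M_{t-1}+w_tx_t^\top .
\end{aligned}
\end{equation}
This root is neither symmetric nor triangular. It depends on the order in which the covariates arrived.

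Our results are the following.
\begin{itemize}
\item For covariates in the unit ball, SREE is consistent and asymptotically normal whenever $\lmin(S_n)/\log n\to\infty$. It needs no exploration, sampling probabilities, randomization or tuning. Its inflation is at most $(1+o(1))\frac d4\log n$.
\item No non-randomized choice of predictable weights in $\R^d$ does better. The lower bound matches the constant $\frac14$ for fixed $d$, and more generally for $d=o(\log^2n)$.
\item The factor $d$ is caused by using exactly as many equations as parameters. With $D\ge3d$ equations, the optimal inflation has order $1+\frac dD\log\frac nd$ in every dimension.
\end{itemize}

{\bf Related works.}
Deshpande et al.\ \cite{DMST18} introduced $W$-decorrelation, whose bias is controlled under additional structure such as exploration. Khamaru et al.\ \cite{KDLMW} obtained a normal limit under (\ref{LW}) and further conditions on the design and the weights. They verified these conditions for bandits, autoregression and designs with exploration, with an inflation of larger order than $\log n$. Closest to our work are the adaptive linear estimating equations of Ying, Khamaru and Zhang \cite{YKZ23}, whose framework we use. They give a normal limit for $M_n(\hat\theta-\theta^*)$ in the multivariate case, but we know of no lower bound on their $M_n$ that holds for all designs. The weights in \cite{HHZWA21,ZJM21} use the sampling probabilities. The self-normalized ellipsoids of \cite{APS11} are valid for all designs but conservative. Their squared radius has order $\sigma^2d\log n$, which cannot be improved in general \cite{KDLMW,L23}.

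Several tools come from other areas. The rank-one update in (\ref{sree}) is a form of Potter's square-root update from Kalman filtering \cite{PS63}; we use its increments as weights. Advancing a square root as a separate variable, so that a quadratic identity holds for every step size, is also the principle of energy quadratization \cite{Y16,LT22}. Completing the quadratic variation of a martingale is a standard device in central limit theory \cite{B82}. Our construction with $D>d$ uses determinant doubling as in \cite{APS11}, releases eigendirections at a threshold as in matrix sketching \cite{GPL14}, and gives confidence sets of Anderson--Rubin type \cite{AR49}.

Section \ref{sec:review} recalls the estimating-equation framework, and Section \ref{sec:alg} describes SREE. Section \ref{sec:theory} contains the stability identity, the normal limit, the lower bound, and the case of extra equations. The longer proofs are in the appendix.

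{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_S^2=u^\top Su$, and $e_1,\dots,e_d$ for the standard basis. The order $\preceq$ is the positive semidefinite order, $\sigma_{\min}$ is the smallest singular value, and $\Rightarrow$ is convergence in distribution. Logarithms are natural unless a base is shown.

\section{Review of adaptive linear estimating equations}\label{sec:review}

We work with a filtration $(\F_t)$ and the following conditions. The design may depend on $n$.

\begin{assumption}\label{asp}
\begin{enumerate}
\item ({\bf Adaptive design}) $x_t$ is $\F_{t-1}$-measurable and $\|x_t\|\le1$.
\item ({\bf Noise}) $\varepsilon_t$ is $\F_t$-measurable. For some $\sigma>0$, $\delta\in(0,1]$ and $\mu<\infty$,
$$
\E[\varepsilon_t|\F_{t-1}]=0,\quad \E[\varepsilon_t^2|\F_{t-1}]=\sigma^2,\quad \E[|\varepsilon_t/\sigma|^{2+\delta}|\F_{t-1}]\le\mu .
$$
\item ({\bf Initial rows}) The first $n_0=dm$ covariates are $m\ge1$ copies of each $e_j$, and $\kappa:=n/(dm)\ge4$.
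\end{enumerate}
\end{assumption}

The initial rows fix a scale for the finite-sample statements. Theorem \ref{thm:clt} dispenses with them for the limit theory. Since $S_{n_0}=mI$ and $\tr S_n\le n$, we have
\begin{equation}\label{det}
\log\frac{\det S_n}{\det S_{n_0}}\le d\log\kappa .
\end{equation}

A \emph{rule with $D$ equations}, $D\ge d$, is a sequence of measurable maps
$$
w_t=w_t(x_1,\dots,x_t,y_1,\dots,y_{t-1})\in\R^D ,
$$
which may depend on $d,m,n$. Let $K_D$ be the infimum of the numbers $K$ for which some rule with $D$ equations satisfies (\ref{W}) for all covariates allowed by Assumption \ref{asp} and all responses. The Cauchy--Schwarz inequality gives
\begin{equation}\label{upper}
M_t^\top M_t\preceq\|B_t\|\,S_t ,
\end{equation}
so (\ref{W}) forces $K\ge1$.

For $D=d$, weights are called stable if $B_n\to I$ in probability. Their efficiency is measured in \cite{YKZ23} by the \emph{affinity}
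$$
\mathcal A_n=\sigma_{\min}\big(B_n^{-1/2}M_nS_n^{-1/2}\big),
$$
the cosine of the largest principal angle between the column spaces of the weight matrix and the design matrix. After rescaling, stable weights have inflation $\mathcal A_n^{-2}$ to first order. Question (ii) thus asks for the best affinity that stable weights can guarantee.

For $d=1$, the chain rule suggests $w_t\approx x_t/(2\sqrt{S_t})$, which gives $M_n\approx\sqrt{S_n}$ and $B_n\approx\frac14\log S_n$. For $d\ge2$ this computation fails. An increment of $M_t$ must have the form $w_tx_t^\top$, and the increments of the symmetric root $S_t^{1/2}$ generally do not.

\section{Estimating equations with a square root}\label{sec:alg}

We keep the required form of the increment and give up symmetry. The relation $M^\top M=S$ is preserved by the discrete chain rule
$$
M_t-M_{t-1}=w_tx_t^\top,\qquad (M_t+M_{t-1})^\top w_t=x_t ,
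$$
and (\ref{sree}) solves these two equations explicitly. We will see that it keeps $B_t\preceq KI$ for $K=1+\frac d4\log\kappa$.

A normal limit needs $B_n=KI$. We spend the unused part of $KI$ on a short final block of observations. For later use we describe this step for any $D\le n-n_0$. Let
\begin{equation}\label{tau}
k_t=\left\lceil\sqrt{\frac{\lmin(S_t)}{DK}}\,\right\rceil,\qquad
\tau=\min\{t\ge n_0:\ n-t\le Dk_t\}.
\end{equation}
Since $k_t\ge1$, we have $\tau\le n-D$, and so $k:=\lfloor(n-\tau)/D\rfloor\ge1$. The \emph{completion} of a rule keeps its weights up to time $\tau$. It then uses each of the $D$ columns of
\begin{equation}\label{fill}
k^{-1/2}(KI-B_\tau)^{1/2}
\end{equation}
as the weight of $k$ consecutive observations. Any remaining observations get weight zero. Algorithm \ref{alg} collects these steps.

\begin{algorithm}
\caption{SREE}
\label{alg}
\begin{algorithmic}[1]
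\State Require: data $(x_t,y_t)_{t\le n}$. Set $D=d$ and $K=1+\frac d4\log\kappa$.
\State Initialization: $w_t=x_t/\sqrt m$ for $t\le n_0$; $M_{n_0}=\sqrt m\,I$
\For{$t=n_0+1$ to the time $\tau$ in (\ref{tau})}
\State $a_t=M_{t-1}^{-\top}x_t$ (whitened covariate)
\State $w_t=a_t/(1+\sqrt{1+\|a_t\|^2})$ (weight)
\State $M_t=M_{t-1}+w_tx_t^\top$ (root update)
\EndFor
\State Choose $w_{\tau+1},\dots,w_n$ by (\ref{fill}) (completion)
\State {\bfseries return} $\hat\theta=(\sum_tw_tx_t^\top)^{-1}\sum_tw_ty_t$, or $0$ if the matrix is singular
\end{algorithmic}
\end{algorithm}

\begin{remark}
(i) Each $w_t$ is a function of $x_1,\dots,x_t$, also in the final block. Hence it is $\F_{t-1}$-measurable.\\
(ii) One pass through the loop costs $O(d^2)$ operations if $M_t^{-1}$ is maintained. The estimator does not use $\sigma$.\\
(iii) If the data have no initial rows, we prepend the $d$ fictitious observations $(e_j,0)$ and take $m=1$.
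\end{remark}

\section{Theoretical results}\label{sec:theory}

We first show that (\ref{sree}) satisfies (\ref{W}) for every design, and then deduce the normal limit. The lower bound and the case $D>d$ follow.

\subsection{Unconditional stability}

\begin{theorem}[Square-root identity]\label{thm:stab}
Start (\ref{sree}) as in Algorithm \ref{alg} and run it up to time $n$, without completion. For every sequence of covariates and every $t>n_0$,
\begin{equation}\label{ident}
M_t^\top M_t=S_t,\qquad
\|w_t\|^2=\tanh\Big(\frac14\log\frac{\det S_t}{\det S_{t-1}}\Big).
\end{equation}
In particular $\|w_t\|\le1$, and under Assumption \ref{asp} we have $B_t\preceq(1+\frac d4\log\kappa)I$.
\end{theorem}

\begin{remark}
(i) The identities (\ref{ident}) do not restrict the size or the direction of $x_t$.\\
(ii) If every $x_t$ is a basis vector, then $B_t$ is diagonal and is bounded by $(1+\frac14\log n)I$. The factor $d$ can therefore appear only when the matrices $x_tx_t^\top$ do not commute.
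\end{remark}

\begin{proof}
Suppose $M_{t-1}^\top M_{t-1}=S_{t-1}$. Put $s=\sqrt{1+\|a_t\|^2}$ and $c=1/(1+s)$. Since $x_t^\top=a_t^\top M_{t-1}$, we have $M_t=(I+ca_ta_t^\top)M_{t-1}$. Moreover $2c+c^2(s^2-1)=1$, so $(I+ca_ta_t^\top)^2=I+a_ta_t^\top$. Thus $M_t^\top M_t=S_{t-1}+x_tx_t^\top$. Next,
$$
\|w_t\|^2=\frac{s-1}{s+1}=\tanh\Big(\frac12\log s\Big),\qquad
s^2=1+x_t^\top S_{t-1}^{-1}x_t=\frac{\det S_t}{\det S_{t-1}} .
$$
This proves (\ref{ident}). The last claim follows from $B_{n_0}=I$, the inequality $\tanh z\le z$ for $z\ge0$, and (\ref{det}).
\end{proof}

\subsection{Asymptotic normality}

For the weights of Algorithm \ref{alg}, set
$$
Z=\frac1{\sigma\sqrt K}\sum_{t=1}^nw_t(y_t-x_t^\top\theta^*),\qquad \nu=\frac{dK}{\lmin(S_n)} .
$$
Whenever $M_n$ is invertible, $Z=M_n(\hat\theta-\theta^*)/(\sigma\sqrt K)$.

\begin{theorem}\label{thm:clt}
Under Assumption \ref{asp}, Algorithm \ref{alg} has the following properties.
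\begin{enumerate}[label=(\roman*)]
\item $B_n=KI$. If $\nu<3^{-4}$, then $M_n$ is invertible and
$$
(1-3\nu^{1/4})^2S_n\preceq M_n^\top M_n\preceq(1+3\nu^{1/4})^2S_n .
$$
\item If $\varepsilon_t$ is $\Nor(0,\sigma^2)$ given $\F_{t-1}$, then $Z\sim\Nor(0,I_d)$ exactly, for every $n$ and every design.
\item Let $d,\theta^*,\sigma,\delta,\mu$ be fixed and let $n,\kappa\to\infty$. Suppose that
\begin{equation}\label{LW2}
\lmin(S_n)/\log n\to\infty\quad\text{in probability}.
\end{equation}
Then $\hat\theta\to\theta^*$ in probability, and
$$
\frac{M_n(\hat\theta-\theta^*)}{\sigma\sqrt K}\Rightarrow\Nor(0,I_d),\qquad
\frac{\|\hat\theta-\theta^*\|_{S_n}^2}{\sigma^2K}\Rightarrow\chi^2_d .
$$
This remains true for data without initial rows, when fictitious ones are prepended.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) If $\lmax(S_n)$ grows at least like a power of $n$, then (\ref{LW2}) is the Lai--Wei condition (\ref{LW}), required only in probability. This covers all designs whose covariate norms stay away from zero.\\
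(ii) The resulting confidence region is the classical ellipsoid, centered at $\hat\theta$ and dilated by $\sqrt K$. By Slutsky's lemma, $\sigma$ may be replaced by any consistent estimate.\\
(iii) A normal limit can also be produced by adding independent $\Nor(0,K'\sigma^2S_n^{-1})$ noise to $\hat\theta_{\rm LS}$ with $K'/\log n\to\infty$, which swamps the least-squares error. That estimator is randomized, its inflation has larger order, and it lacks property (ii) of the theorem.
\end{remark}

For this theorem and the next two we outline the argument here. Complete proofs are in the appendix.

\begin{proof}[Sketch of proof]
The remaining variance $KI-B_t$ is predictable and ends at zero. Hence the errors can be replaced by Gaussian ones, one at a time. Under (\ref{LW2}), the final block is long enough for each of its weights to be negligible. It is also short enough to leave $M_\tau$ and $S_\tau$ nearly unchanged, so Theorem \ref{thm:stab} controls $M_n$.
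\end{proof}

\subsection{Lower bound on the inflation}

Theorem \ref{thm:stab} bounds the norm of $B_n-I$ by its trace, which may seem to waste a factor $d$. The next result shows that it does not. Against any rule, a design can force an expenditure of this size in one direction.

\begin{theorem}\label{thm:lower}
Suppose that $1\le K<\frac d4(\log\kappa-200K^{1/3})$. For every rule with $d$ equations there is a design, satisfying parts (1) and (3) of Assumption \ref{asp}, on which (\ref{W}) fails for every $\theta^*$ and every realization of the noise. Consequently,
\begin{equation}\label{sharp}
\frac d4\Big(\log\kappa-200(d\log\kappa)^{1/3}\Big)\le K_d\le1+\frac d4\log\kappa .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:lower}
(i) Thus $K_d=(1+o(1))\frac d4\log\kappa$ when $d=o(\log^2\kappa)$. For all $d$, the first assertion gives $K_d\ge c\min\{d\log\kappa,\log^3\kappa\}$ with an absolute constant $c>0$.\\
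(ii) Fix $d$ and take $m=\lceil\log^2n\rceil$, so that every design satisfies (\ref{LW}) and (\ref{LW2}). Then SREE has $\mathcal A_n^2=(4+o(1))/(d\log n)$ on all designs. Conversely, take a rule that is stable on all of them, and let $\epsilon\in(0,1)$. Apply the theorem with $K=(1-\epsilon)\frac d4\log n$ to the weights $\sqrt{(1-\epsilon)K}\,w_t$. The first inequality in (\ref{W}) holds with probability tending to one, so the second fails, and
$$
\mathcal A_n^2\le\frac{4+o_P(1)}{(1-\epsilon)^2\,d\log n}.
$$
Hence SREE attains the best worst-case affinity.
\end{remark}

\begin{proof}[Sketch of proof]
The design can end the experiment at any time by playing zeros, so the rule must maintain (\ref{W}) throughout. Let $q$ be the first row of $M_t$. The design alternates between two moves.

In the first move it samples the direction of $q$ repeatedly. The rule must lengthen $q$, which adds almost $\frac14\log\kappa$ to the $(1,1)$ entry of $B_t$.

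In the second move it samples in the plane spanned by $q$ and an unused direction. In whitened coordinates it follows the vectors $(2^k,4^k)$. The determinant of the associated $2\times2$ part of $M_t$ cannot change sign, and this forces a rotation. Within $O(K^{1/3})$ stages the long component of $q$ passes through zero. At that moment $q$ is short again, and the first move can be repeated. There is room for $d$ rounds.
\end{proof}

\subsection{More equations than parameters}

The determinant argument needs $M_t$ to be square. With spare equations, a heavily used direction of the weights can be exchanged for another one.

\begin{theorem}\label{thm:over}
Let $D\ge2d$ and
\begin{equation}\label{KD}
K=2+2\left\lceil\frac{d\log_2\kappa}{D-2d+1}\right\rceil .
\end{equation}
There is a rule with $D$ equations, depending only on the covariates, such that $\|w_t\|\le4$ for all $t$, and
$$
B_t\preceq KI,\qquad M_t^\top M_t\succeq S_t\qquad(n_0\le t\le n).
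$$
Conversely, $K_D\ge\frac1{25}(1+\frac dD\log\kappa)$ for all $D\ge d$. Hence, for $D\ge3d$, $K_D$ equals $1+\frac dD\log\kappa$ up to absolute constants.
\end{theorem}

\begin{remark}
(i) For $d\le\log^2\kappa$, passing from $d$ to $3d$ equations lowers the optimal inflation by a factor of order $d$.\\
(ii) Take $D=3d$ and complete this rule as in Section \ref{sec:alg}. With $\chi^2_{D,1-\alpha}$ the $(1-\alpha)$-quantile of $\chi^2_D$, let
$$
\mathcal C=\Big\{\theta:\ \Big\|\sum_tw_t(y_t-x_t^\top\theta)\Big\|^2\le\sigma^2K\chi^2_{D,1-\alpha}\Big\}.
$$
By Lemmas \ref{lem:fill} and \ref{lem:clt}, $\mathcal C$ covers $\theta^*$ with probability exactly $1-\alpha$ under Gaussian noise. The coverage tends to $1-\alpha$ in the setting of Theorem \ref{thm:clt}(iii). Lemma \ref{lem:fill}(ii) also shows that, if $\lmin(S_n)\ge6^4DK$, then
$$
\|\theta-\theta'\|_{S_n}^2\le4\|M_n(\theta-\theta')\|^2\le16\sigma^2K\chi^2_{D,1-\alpha}\qquad(\theta,\theta'\in\mathcal C).
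$$
For fixed $\alpha$ this is $O(\sigma^2d\log\kappa)$, the optimal order recalled in Section \ref{sec:intro}. Like other sets of Anderson--Rubin type, $\mathcal C$ may be empty.
\end{remark}

\begin{proof}[Sketch of proof]
We whiten the covariates by a matrix that changes rarely, and place the weights in an active $d$-dimensional subspace of $\R^D$. When an active direction has accumulated variance one, its contribution to $M_t$ is frozen and a new direction replaces it. Each replacement doubles a determinant, so there are at most $d\log_2\kappa$ of them. The new directions can be chosen orthonormal in batches of $D-2d+1$, which gives (\ref{KD}). The converse follows by sampling the coordinate directions one after another and bounding $\tr B_n$ from below.
\end{proof}

\section{Conclusion}

We have shown that, for bounded covariates, the eigenvalue condition (\ref{LW2}) suffices for asymptotically normal estimation from adaptively collected data. The weights are the increments of a path-dependent square root of the Gram matrix. Their inflation $\frac d4\log n$ is asymptotically the smallest possible with $d$ equations, and $3d$ equations remove the factor $d$.

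The results have limits. The matrix $M_n$ is random, so the Gaussian limit is a joint statement, and intervals for single coordinates obtained by projection are conservative. The conditional variance of the noise is assumed constant. The lower bounds concern linear estimating equations, and do not cover weights that use randomness hidden from the design.

Two ranges remain undetermined. For $d\gg\log^2\kappa$, we only know that $K_d$ lies between the orders $\log^3\kappa$ and $d\log\kappa$. We also do not know how quickly $K_D$ falls as $D$ grows from $d$ to $2d$.

\appendix

\section{Proof of Theorem \ref{thm:clt}}

The two lemmas below are stated for general $D$, so that they also apply to the rule of Theorem \ref{thm:over}.

\begin{lemma}\label{lem:fill}
Let $K\ge1$ and $D\le n-n_0$. Take a rule with $\|w_t\|\le4$ and $B_t\preceq KI$ for all $t$, and complete it by (\ref{tau})--(\ref{fill}). Put $\nu=DK/\lmin(S_n)$. The completed weights satisfy:
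\begin{enumerate}[label=(\roman*)]
\item $B_n=KI$ and $\max_t\|w_t\|^2/K\le16/K+\min\{1,2\sqrt\nu\}$.
\item If $\nu\le1$, then for every $u\in\R^d$,
$$
\|(M_n-M_\tau)u\|+\big(\|u\|_{S_n}-\|u\|_{S_\tau}\big)\le3\nu^{1/4}\|u\|_{S_n}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=n-\tau$ and $\lambda_t=\lmin(S_t)$. By the definition of $k$, we have $r+1\le D(k+1)\le2Dk$.

(i) The final block contributes exactly $KI-B_\tau$, and each of its weights has $\|w_t\|^2\le K/k$. It remains to show that $\lambda_n\le4DKk^2$, which is the inequality $1/k\le2\sqrt\nu$.

If $\tau=n_0$, then $\kappa\ge4$ gives $\lambda_n\le n\le2r\le4Dk$. If $\tau>n_0$, the condition in (\ref{tau}) fails at $\tau-1$. Then $r\ge Dk_{\tau-1}$, so $k\ge k_{\tau-1}$ and $\lambda_{\tau-1}\le DKk^2$. Since $\|x_t\|\le1$,
$$
\lambda_n\le\lambda_{\tau-1}+r+1\le3DKk^2 .
$$

(ii) We have $\sum_{t>\tau}(x_t^\top u)^2\le r\|u\|^2\le(r/\lambda_n)\|u\|^2_{S_n}$. Together with $B_n=KI$, this gives
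\begin{align*}
\|(M_n-M_\tau)u\|&\le\sqrt{Kr/\lambda_n}\,\|u\|_{S_n},\\
\|u\|_{S_n}-\|u\|_{S_\tau}&\le\sqrt{r/\lambda_n}\,\|u\|_{S_n}.
\end{align*}
Finally, $r\le Dk_\tau\le D(1+\nu^{-1/2})$. Hence $Kr/\lambda_n\le\nu+\sqrt\nu\le2\sqrt\nu$, and the claim follows from $K\ge1$ and $2\sqrt2\le3$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $w_t\in\R^D$ be $\F_{t-1}$-measurable, with $B_n=KI$ for a constant $K$. Put $Z=(\sigma\sqrt K)^{-1}\sum_tw_t\varepsilon_t$. Then for every $u\in\R^D$,
$$
\big|\E e^{\mathrm iu^\top Z}-e^{-\|u\|^2/2}\big|\le(1+\mu)\|u\|^{2+\delta}\,\E\Big[\max_t(\|w_t\|^2/K)^{\delta/2}\Big].
$$
If the noise is conditionally Gaussian, the left side is zero.
\end{lemma}

\begin{proof}
Let $s_t=u^\top w_t/\sqrt K$ and $v_t=\|u\|^2-\sum_{i\le t}s_i^2$. Both are $\F_{t-1}$-measurable, with $v_t\ge0$ and $v_n=0$. Define
$$
Y_t=\sum_{i\le t}s_i\varepsilon_i/\sigma,\qquad\phi_t=\E\exp(\mathrm iY_t-v_t/2).
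$$
Then $\phi_0=e^{-\|u\|^2/2}$ and $\phi_n=\E e^{\mathrm iu^\top Z}$. Conditioning on $\F_{t-1}$ gives
$$
\phi_t-\phi_{t-1}=\E\Big[e^{\mathrm iY_{t-1}-v_t/2}\Big(\E[e^{\mathrm is_t\varepsilon_t/\sigma}|\F_{t-1}]-e^{-s_t^2/2}\Big)\Big].
$$
For Gaussian noise this vanishes. In general, use the inequalities
$$
|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le|z|^{2+\delta},\qquad|e^{-z^2/2}-1+z^2/2|\le|z|^{2+\delta}
$$
to get $|\phi_t-\phi_{t-1}|\le(1+\mu)\E|s_t|^{2+\delta}$. Sum over $t$ and use $\sum_ts_t^2=\|u\|^2$.
\end{proof}

We now prove the theorem. By Theorem \ref{thm:stab}, Lemma \ref{lem:fill} applies with $D=d$, and $\|M_\tau u\|=\|u\|_{S_\tau}$. Part (i) follows from that lemma and the triangle inequality. Part (ii) is the Gaussian case of Lemma \ref{lem:clt}.

For (iii), we have $K\to\infty$ and $K=O(\log n)$, so $\nu\to0$ in probability by (\ref{LW2}). Lemma \ref{lem:fill}(i), Lemma \ref{lem:clt} and bounded convergence give $Z\Rightarrow\Nor(0,I_d)$. By (i), $M_n$ is invertible with probability tending to one, and
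$$
\|\hat\theta-\theta^*\|_{S_n}^2=(1+o_P(1))\,\sigma^2K\|Z\|^2 .
$$
This proves both limits. Dividing by $\lmin(S_n)$ proves consistency.

Suppose finally that the initial rows are fictitious. Their errors are then the numbers $-\theta_j^*$. Replace these errors by $\Nor(0,\sigma^2)$ variables that are independent of each other and of $\F_n$. The weights do not change, Assumption \ref{asp} holds for the enlarged sample and filtration, and $Z$ changes by $O_P(K^{-1/2})$. The Gram matrix of the enlarged sample is $I+S_n$, which lies between $S_n$ and $(1+o_P(1))S_n$. Hence the conclusions are unchanged. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We need one lemma for each of the two moves. The first gives the cost of keeping pace with a square root.

\begin{lemma}\label{lem:stretch}
Let $A\ge1$. Suppose that the vectors $b_0,\dots,b_T$ satisfy $\|b_0\|^2\le A$ and $\|b_i\|^2\ge i$ for $1\le i\le T$. Then
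$$
\sum_{i=1}^T\|b_i-b_{i-1}\|^2\ge\frac14\log\frac TA-1 .
$$
\end{lemma}

\begin{proof}
We may assume $T\ge A$. Let $\rho_i=\|b_i\|$, let $g_i=1/(2\sqrt{\max\{i,A\}})$ for $i\le T$, and let $g_{T+1}=0$. The $g_i$ are nonincreasing, so summation by parts gives
\begin{align*}
\sum_{i=1}^Tg_i(\rho_i-\rho_{i-1})
&=-g_1\rho_0+\sum_{i=1}^T(g_i-g_{i+1})\rho_i\\
&\ge-\frac12+\sum_{i=1}^Tg_i(\sqrt i-\sqrt{i-1})\ge-\frac12+\sum_{i=1}^Tg_i^2 .
\end{align*}
Also $\|b_i-b_{i-1}\|^2\ge(\rho_i-\rho_{i-1})^2\ge2g_i(\rho_i-\rho_{i-1})-g_i^2$. The sum in the lemma is therefore at least $\sum_ig_i^2-1$, and $\sum_ig_i^2\ge\frac14\int_A^Tds/s$.
\end{proof}

The second lemma is the forced rotation.

\begin{lemma}\label{lem:turn}
Let $K\ge1$, $N=\lceil30K^{1/3}\rceil$ and $\xi_k=(2^k,4^k)^\top$. Let $H^{(0)},\dots,H^{(N)}$ be $2\times2$ matrices with positive determinant such that, for $1\le k\le N$,
$$
H^{(k)}=H^{(k-1)}+\eta_k\xi_k^\top,\qquad (H^{(k)})^\top H^{(k)}\succeq\sum_{i=1}^k\xi_i\xi_i^\top .
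$$
Suppose that $\|H^{(0)}\|^2\le K$ and $\sum_k\|\eta_k\|^2\le2K$. Then the entries $H^{(k)}_{11}$, $2\le k\le N$, are neither all positive nor all negative.
\end{lemma}

\begin{proof}
Let $z_k=(2^{-k},-4^{-k})^\top$, so that $\xi_i^\top z_k=2^{i-k}-4^{i-k}$. For $1\le k\le N+1$, define
$$
p_k=H^{(k-1)}z_k=H^{(0)}z_k+\sum_{i<k}(2^{i-k}-4^{i-k})\eta_i .
$$
We have $\sum_{k\ge1}\|z_k\|^2=\frac25$ and $\sum_{j\ge1}(2^{-j}-4^{-j})=\frac23$. Young's convolution inequality gives
\begin{equation}\label{psum}
\Big(\sum_k\|p_k\|^2\Big)^{1/2}\le\sqrt{2K/5}+\frac23\sqrt{2K}\le2\sqrt K .
\end{equation}

We first show that the vectors $p_k$ turn through a large angle. Fix $2\le k\le N$. Since $\xi_k^\top z_k=0$,
$$
P_k:=[\,p_k,\ p_{k+1}]=H^{(k)}[\,z_k,\ z_{k+1}].
$$
As $\det[z_k,z_{k+1}]=8^{-k}/4>0$, we get $\det P_k>0$. Thus $p_{k+1}$ lies counterclockwise from $p_k$, at an angle $\varphi_k\in(0,\pi)$. Moreover $P_k^\top P_k\succeq\Gamma^\top\Gamma$, where
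$$
\Gamma=[\,\xi_{k-1},\ \xi_k]^\top[\,z_k,\ z_{k+1}]=\begin{pmatrix}1/4&3/16\\0&1/4\end{pmatrix}.
$$
Here $\det\Gamma=\frac1{16}$ and $\|\Gamma\|\le\frac12$, so $\sigma_{\min}(P_k)\ge\frac18$. The distance from $p_k$ to the line spanned by $p_{k+1}$ equals $\|p_k\|\sin\varphi_k$ and is at least $\sigma_{\min}(P_k)$. Hence $\varphi_k\ge1/(8\|p_k\|)$. By H\"older's inequality, (\ref{psum}) and $N-1\ge29K^{1/3}$,
\begin{equation}\label{angle}
\sum_{k=2}^N\varphi_k\ge\frac{(N-1)^{3/2}}{8(\sum_k\|p_k\|^2)^{1/2}}\ge\frac{29^{3/2}}{16}>3\pi .
\end{equation}

Now suppose that $H^{(k)}_{11}>0$ for $2\le k\le N$. Let $\alpha_k$ be the first coordinate of $p_k$. From $4z_{k+1}-z_k=(2^{-k},0)^\top$ we obtain
$$
4\alpha_{k+1}-\alpha_k=2^{-k}H^{(k)}_{11}>0 .
$$
So $\alpha_k\ge0$ implies $\alpha_{k+1}>0$. The sequence $p_2,\dots,p_{N+1}$ therefore consists of a block in the left half-plane followed by a block in the closed right half-plane; either block may be empty. Every step is counterclockwise and smaller than $\pi$, so the total angle within each block is at most $\pi$. The step between the blocks is smaller than $\pi$. This contradicts (\ref{angle}).

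If the entries are all negative, apply the same argument to $-H^{(k)}$, which has the same determinant.
\end{proof}

We now construct the design. Fix a rule with $d$ equations and $K$ as in the theorem. Call a time $t\ge n_0$ \emph{good} if $B_t\preceq KI$ and $M_t^\top M_t\succeq S_t$. The design can compute $w_1,\dots,w_t$ from the past before it chooses $x_{t+1}$. If it meets a time that is not good, it plays zeros until time $n$. Then $M_n=M_t$, $S_n=S_t$ and $B_n\succeq B_t$, so (\ref{W}) fails.

It remains to give a schedule of length at most $n$ along which not every time can be good. We argue by contradiction and assume that all times are good. By (\ref{upper}), the square matrix $M_tS_t^{-1/2}$ then has its singular values in $[1,\sqrt K]$, so
\begin{equation}\label{rows}
I\preceq M_tS_t^{-1}M_t^\top\preceq KI .
\end{equation}
Let $q_t=M_t^\top e_1$. It obeys $q_t=q_{t-1}+(e_1^\top w_t)x_t$.

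{\bf Parameters.} With $N$ as in Lemma \ref{lem:turn}, set
$$
A=3Km16^N,\qquad T=\left\lfloor\frac n{6dNK16^N}\right\rfloor,\qquad n_*=\lceil3K16^NT\rceil .
$$
Since $N\le31K^{1/3}$, we have $\log(36NK^2256^N)+4\le200K^{1/3}$. The hypothesis gives $\log\kappa>200K^{1/3}$. It follows that $T\ge A$ and
\begin{equation}\label{TA}
\log(T/A)-4\ge\log\kappa-200K^{1/3}.
\end{equation}
After the initial rows there are $d$ rounds. Each has a first move of $T$ steps, and each except the last has a second move of at most $Nn_*$ steps. The total length is at most $dm+dT+dNn_*\le6dNK16^NT\le n$.

We maintain the following at the start of round $j$: the current row $q$ has $\|q\|^2\le A$, and a $j$-dimensional subspace $\mathcal U_j$ contains $q$ and all covariates played after time $n_0$. For $j=1$ this holds with $\mathcal U_1=\operatorname{span}(q_{n_0})$, because (\ref{rows}) gives $m\le\|q_{n_0}\|^2\le Km$.

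{\bf First move.} Let $u=q/\|q\|$ and $h_0=1/(u^\top S^{-1}u)$, where $S$ is the current Gram matrix. By (\ref{rows}), $h_0\le\|q\|^2\le A$. Play $u$ for $T$ steps.

After $i$ of these steps, $q_t=b_iu$ for a scalar $b_i$, and $u^\top S_t^{-1}u=1/(h_0+i)$ by the Sherman--Morrison formula. So (\ref{rows}) gives $b_i^2\ge h_0+i$. Lemma \ref{lem:stretch} yields
\begin{equation}\label{cost}
\sum_{t\text{ in this move}}(e_1^\top w_t)^2\ge\frac14\log\frac TA-1 .
\end{equation}

{\bf Second move.} Let $j<d$, and let $S$ and $M$ denote the matrices at the end of the first move. Choose a unit vector $f\perp\mathcal U_j$ by a fixed measurable rule; then $Sf=mf$. Put
$$
h=h_0+T\le2T,\qquad V=[\sqrt h\,u,\ \sqrt m\,f]\in\R^{d\times2},
$$
so that $V^\top S^{-1}V=I_2$. In stage $k=1,\dots,N$, play
$$
x_t=V\tilde x_t,\qquad\tilde x_t=\xi_k/\sqrt{n_*},
$$
for $n_*$ steps. This is allowed, since $\|x_t\|^2\le16^N(h+m)/n_*\le1$. End the move at the first time $t$ with
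\begin{equation}\label{cross}
(u^\top q_{t-1})(u^\top q_t)\le0 .
\end{equation}

We claim that such a time exists. Suppose not, so that all $N$ stages are played. The plane $M^{-\top}\range(V)$ contains $e_1$, because $M^\top e_1$ is a multiple of $u$. Let $E\in\R^{d\times2}$ be an orthonormal basis of this plane with first column $e_1$. All covariates of the move lie in $\range(V)$. Hence, throughout the move, there are $2\times2$ matrices $H_t$ with
$$
M_t^\top E=VH_t^\top,\qquad H_t=H_{t-1}+(E^\top w_t)\tilde x_t^\top .
$$
In particular, $u^\top q_t=\sqrt h\,(H_t)_{11}$.

Let $\Sigma_t=I_2+\sum\tilde x_i\tilde x_i^\top$, summed over the steps of this move up to time $t$. Then $S_tS^{-1}V=V\Sigma_t$, so $V^\top S_t^{-1}V=\Sigma_t^{-1}$. Multiplying (\ref{rows}) by $E^\top$ and $E$ gives $I\preceq H_t\Sigma_t^{-1}H_t^\top\preceq KI$. Since $H_t$ is square, this is equivalent to
\begin{equation}\label{plane}
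\Sigma_t\preceq H_t^\top H_t\preceq K\Sigma_t .
\end{equation}
Thus $\sigma_{\min}(H_t)\ge1$. On the other hand,
$$
\|H_t-H_{t-1}\|^2\le K\|\tilde x_t\|^2\le2K16^N/n_*<1 .
$$
The segment from $H_{t-1}$ to $H_t$ therefore consists of invertible matrices, and $\det H_t$ keeps its sign. Changing the sign of the second column of $E$ if necessary, we may take it to be positive.

Let $H^{(k)}$ be the value of $H_t$ after $k$ stages. Its increments have the form required in Lemma \ref{lem:turn}, with $\eta_k=n_*^{-1/2}\sum_{t\text{ in stage }k}E^\top w_t$. The Cauchy--Schwarz inequality and $B_t\preceq KI$ give
$$
\sum_k\|\eta_k\|^2\le\sum_{t\text{ in this move}}\|E^\top w_t\|^2\le2K .
$$
The other hypotheses follow from (\ref{plane}). By the lemma, $u^\top q_t$ does not keep a strict sign. This contradiction proves the claim.

At the time in (\ref{cross}), we have $q_t\in\operatorname{span}(u,f)$ and
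\begin{align*}
(u^\top q_t)^2&\le\|q_t-q_{t-1}\|^2\le K,\\
(f^\top q_t)^2&\le\|M_tf\|^2\le Kf^\top S_tf\le Km\Big(1+\sum_{k=1}^N16^k\Big)\le2Km16^N .
\end{align*}
So $\|q_t\|^2\le A$, and round $j+1$ can start with $\mathcal U_{j+1}=\mathcal U_j+\operatorname{span}(f)$.

{\bf Total cost.} Summing (\ref{cost}) over the $d$ rounds and using (\ref{TA}), we find at the end of the schedule
$$
K\ge e_1^\top B_te_1\ge\frac d4\big(\log\kappa-200K^{1/3}\big),
$$
contrary to the hypothesis. This proves the first assertion.

Any $K\ge1$ below the left side of (\ref{sharp}) is smaller than $d\log\kappa$, and so satisfies the hypothesis. Since $K_d\ge1$, the lower bound in (\ref{sharp}) follows. The upper bound is Theorem \ref{thm:stab}. \qed

\section{Proof of Theorem \ref{thm:over}}

{\bf The rule.} We feed in the covariates continuously, setting $x(s)=x_t$ for $s\in(t-1,t]$. We construct a piecewise constant function $\omega(s)\in\R^D$ and take
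$$
w_t=\sqrt2\int_{t-1}^t\omega(s)\,ds .
$$
Write $\bar S(s)$, $\bar M(s)$ and $\bar B(s)$ for the integrals over $[0,s]$ of $xx^\top$, $\omega x^\top$ and $\omega\omega^\top$. At integer times, Jensen's inequality gives
\begin{equation}\label{disc}
S_t=\bar S(t),\qquad M_t=\sqrt2\,\bar M(t),\qquad B_t\preceq2\bar B(t).
\end{equation}

The state consists of four matrices:
\begin{itemize}
\item $U\in\R^{D\times d}$, whose orthonormal columns span the active subspace;
\item $F\in\R^{D\times d}$, the frozen part of $\bar M$;
\item $G\in\R^{d\times d}$, an invertible matrix used for whitening;
\item $Q\in\R^{d\times d}$, with $0\preceq Q\preceq I$, the variance accumulated in the active subspace.
\end{itemize}
Let $U_0$ and $U_1$ consist of the first $d$ and the next $d$ columns of $I_D$. For $s\le n_0$, take $\omega=U_0x/\sqrt m$. At $s=n_0$, set
$$
U=U_1,\qquad F=\sqrt m\,U_0,\qquad G=\sqrt m\,I,\qquad Q=0 .
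$$
From then on, let $U$, $F$ and $G$ stay fixed while
\begin{equation}\label{flow}
a=G^{-1}x(s),\qquad\omega(s)=Ua,\qquad\frac{dQ}{ds}=aa^\top .
\end{equation}
Whenever $Q$ has a unit eigenvector $v$ with eigenvalue one, make the replacement
\begin{equation}\label{reset}
\begin{aligned}
F^+&=F+Uv(Gv)^\top,&\qquad Q^+&=Q-vv^\top,\\
G^+&=G\big(I+(\sqrt2-1)vv^\top\big),&\qquad U^+&=U(I-vv^\top)+\pi v^\top .
\end{aligned}
\end{equation}
To choose the unit vector $\pi$, group the replacements into consecutive batches of $D-2d+1$. We require $\pi$ to be orthogonal to $\range(F^+)$, to $\range(U(I-vv^\top))$, and to the earlier vectors $\pi$ of its batch. These are at most $d+(d-1)+(D-2d)=D-1$ linear conditions, so such a vector exists. Ties are broken by a fixed measurable rule. The columns of $U^+$ are again orthonormal, and $0\preceq Q^+\preceq I$.

{\bf Invariants.} Let $\pi_1,\pi_2,\dots$ be the vectors chosen so far. We claim that for $s\ge n_0$,
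\begin{subequations}\label{inv}
\begin{align}
&U^\top F=0,\qquad F^\top F=GG^\top,\label{inv1}\\
&\bar M=F+UQG^\top,\qquad\bar S=G(I+Q)G^\top,\label{inv2}\\
&\bar B+U(I-Q)U^\top=U_0U_0^\top+U_1U_1^\top+\textstyle\sum_j\pi_j\pi_j^\top.\label{inv3}
\end{align}
\end{subequations}
They hold at $s=n_0$. The flow (\ref{flow}) preserves them, because
$$
\omega x^\top=Uaa^\top G^\top,\qquad xx^\top=Gaa^\top G^\top,\qquad\omega\omega^\top=Uaa^\top U^\top .
$$

Consider a replacement, and put $g=Gv$. Both $F^\top F$ and $GG^\top$ increase by $gg^\top$. Also $(U^+)^\top F^+=(I-vv^\top)vg^\top=0$. This gives (\ref{inv1}).

Since $Q^+v=0$, we have $U^+Q^+=UQ^+$ and $G^+Q^+=GQ^+$. Hence $UQG^\top$ decreases by $Uvg^\top$, which is the increase of $F$. Likewise $GQG^\top$ decreases by $gg^\top$, which is the increase of $GG^\top$. This gives (\ref{inv2}).

Finally, $UU^\top$ changes by $\pi\pi^\top-Uvv^\top U^\top$, and $UQU^\top$ changes by $-Uvv^\top U^\top$. So $U(I-Q)U^\top$ increases by $\pi\pi^\top$, which gives (\ref{inv3}).

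{\bf Upper bound.} By (\ref{inv2}),
\begin{equation}\label{GG}
GG^\top\preceq\bar S\preceq2GG^\top .
\end{equation}
Each replacement doubles $\det(GG^\top)$. By (\ref{det}), the number $J$ of replacements is therefore at most $d\log_2\kappa$. In particular the process is well defined on $[0,n]$, and $w_t$ depends only on $x_1,\dots,x_t$.

From (\ref{inv1}), (\ref{inv2}) and (\ref{GG}),
$$
\bar M^\top\bar M=F^\top F+GQ^2G^\top\succeq GG^\top\succeq\tfrac12\bar S .
$$
In (\ref{inv3}), the matrix $U_0U_0^\top+U_1U_1^\top$ is an orthogonal projection, and so is the sum over each batch. Hence $\bar B\preceq(1+\lceil J/(D-2d+1)\rceil)I$. With (\ref{disc}), these two bounds give $M_t^\top M_t\succeq S_t$ and $B_t\preceq KI$.

For $t\le n_0$ we have $\|w_t\|\le\sqrt2$. For $t>n_0$ and $s\in(t-1,t]$, we have $\bar S(s)\succeq(s-t+1)x_tx_t^\top$, so (\ref{GG}) yields
$$
\|\omega(s)\|^2\le2x_t^\top\bar S(s)^{-1}x_t\le\frac2{s-t+1}.
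$$
Integrating gives $\|w_t\|\le4$.

{\bf Lower bound.} Suppose that a rule with $D\ge d$ equations always satisfies (\ref{W}). Then $K\ge1$. As in Appendix \ref{app:lower}, every time $t\ge n_0$ must be good, since the remaining covariates could be zero.

After the initial rows, play each of $e_1,\dots,e_d$ in turn for $T=\lfloor n/d\rfloor-m\ge\kappa m/2$ steps. The column $M_te_j$ changes only while $e_j$ is played, and its increments are then the weights. It starts with squared norm at most $Km$, by (\ref{upper}), and it has squared norm at least $i$ after $i$ plays. Applying Lemma \ref{lem:stretch} to each column gives
$$
DK\ge\tr B_n\ge d\Big(\frac14\log\frac\kappa{2K}-1\Big).
$$
If $K\le\sqrt\kappa$, then $K\ge\frac dD(\frac18\log\kappa-2)$. Since $K\ge1\ge d/D$, this implies $24K\ge\frac dD\log\kappa$. If $K>\sqrt\kappa$, the same inequality holds because $\sqrt\kappa\ge\log\kappa$. Adding $K\ge1$ gives $25K\ge1+\frac dD\log\kappa$.

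For $D\ge3d$ we have $D-2d+1\ge D/3$, so this bound matches (\ref{KD}) up to an absolute constant. \qed

\begin{thebibliography}{99}

\bibitem{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, Advances in Neural Information Processing Systems, 2011.

\bibitem{AR49}
T.~W. Anderson and H.~Rubin, \emph{Estimation of the parameters of a single equation in a complete system of stochastic equations}, Ann. Math. Statist. \textbf{20} (1949), 46--63.

\bibitem{B82}
E.~Bolthausen, \emph{Exact convergence rates in some martingale central limit theorems}, Ann. Probab. \textbf{10} (1982), 672--688.

\bibitem{DMST18}
Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy, \emph{Accurate inference for adaptive linear models}, International Conference on Machine Learning, 2018.

\bibitem{GPL14}
M.~Ghashami, J.~M. Phillips, and F.~Li, \emph{Continuous matrix approximation on distributed data}, Proc. VLDB Endow. \textbf{7} (2014).

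\bibitem{HHZWA21}
V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey, \emph{Confidence intervals for policy evaluation in adaptive experiments}, Proc. Natl. Acad. Sci. USA \textbf{118} (2021).

\bibitem{KDLMW}
K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright, \emph{Near-optimal inference in adaptive linear regression}, arXiv:2107.02266.

\bibitem{LW82}
T.~L. Lai and C.~Z. Wei, \emph{Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems}, Ann. Statist. \textbf{10} (1982), 154--166.

\bibitem{L23}
T.~Lattimore, \emph{A lower bound for linear and kernel regression with adaptive covariates}, Conference on Learning Theory, 2023.

\bibitem{LT22}
H.~Liu and X.~Tian, \emph{SGEM: stochastic gradient with energy and momentum}, arXiv:2208.02208.

\bibitem{PS63}
J.~E. Potter and R.~G. Stern, \emph{Statistical filtering of space navigation measurements}, AIAA Guidance and Control Conference, 1963.

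\bibitem{Y16}
X.~Yang, \emph{Linear, first and second-order, unconditionally energy stable numerical schemes for the phase field model of homopolymer blends}, J. Comput. Phys. \textbf{327} (2016), 294--316.

\bibitem{YKZ23}
M.~Ying, K.~Khamaru, and C.-H. Zhang, \emph{Adaptive linear estimating equations}, Advances in Neural Information Processing Systems, 2023.

\bibitem{ZJM21}
K.~W. Zhang, L.~Janson, and S.~A. Murphy, \emph{Statistical inference with M-estimators on adaptively collected data}, Advances in Neural Information Processing Systems, 2021.

\end{thebibliography}

\end{document}
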